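# The Lipschitz Modulus of the Argmin Mapping in Linear Semi-Infinite Optimization without Uniqueness or Slater Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal set of a linear semi-infinite program with a compact metric index set and continuous coefficients. The right-hand side is perturbed in the supremum norm, among the values that keep the problem feasible. The cost vector moves in an arbitrary prescribed set, which may be a single point. At an arbitrary optimal solution we characterize the Aubin property relative to these perturbations and, whenever it holds, compute its exact modulus from the coefficients of the active constraints. Neither uniqueness of the solution nor the Slater condition is assumed. The Aubin property also turns out to be equivalent to inner semicontinuity at all nearby points of the graph. For strongly Lipschitz stable problems the formula reduces to that of Cánovas, Gómez-Senent and Parra, so their additional hypothesis (H) is superfluous in every dimension. For Lipschitz data the same characterization holds, again with an exact modulus, when the right-hand side is perturbed in a Hölder norm of exponent $0<\theta<1$. It fails for $\theta=1$.

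**Keywords** Aubin property · Lipschitz modulus · Optimal set mapping · Inner semicontinuity · Linear semi-infinite programming

**Mathematics Subject Classifications** 90C34 · 49J53 · 90C31 · 90C05

## 1 Introduction

Let $(T,\rho)$ be a nonempty compact metric space and let $a\in C(T,\mathbb R^n)$ be fixed. To each $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ corresponds the program

$$\pi(c,b):\qquad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

with feasible set $\mathcal F(b)$ and optimal set $\mathcal F^*(c,b)$. The prime denotes transposition. The space $\mathbb R^n$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and parameters are measured by $\max\{\|c\|,\|b\|_\infty\}$.

Throughout the paper we fix a nominal solution $\bar x\in\mathcal F^*(\bar c,\bar b)$ and a set $\mathcal C\subset\mathbb R^n$ of permitted costs, with $\bar c\in\mathcal C$. We put

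$$\Omega:=\mathcal C\times\operatorname{dom}\mathcal F,\qquad \operatorname{dom}\mathcal F:=\{b\mid\mathcal F(b)\neq\emptyset\}.$$

The mapping $\mathcal F^*$ has the *Aubin property relative to $\Omega$* at $((\bar c,\bar b),\bar x)$ (see [17, Chap. 9]) if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $(\bar c,\bar b)$ such that

$$\operatorname{dist}\big(x,\mathcal F^*(\tilde c,\tilde b)\big)\le\kappa\,\|(\tilde c,\tilde b)-(c,b)\| \tag{1}$$

for all $(c,b),(\tilde c,\tilde b)\in V\cap\Omega$ and all $x\in U\cap\mathcal F^*(c,b)$. Here $\operatorname{dist}(x,\emptyset)=+\infty$. The infimum of these $\kappa$ is the *Lipschitz modulus*, denoted by $\operatorname{lip}_{\mathcal C}\mathcal F^*$. It is $+\infty$ when the property fails.

The choice $\mathcal C=\mathbb R^n$ gives canonical perturbations, and $\mathcal C=\{\bar c\}$ gives perturbations of the right-hand side alone. Under the Slater condition, $\operatorname{dom}\mathcal F$ is a neighborhood of $\bar b$, so restricting $b$ to it has no effect.

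For canonical perturbations, the unrestricted Aubin property is equivalent to *strong Lipschitz stability*, that is, to single-valuedness and Lipschitz continuity of $\mathcal F^*$ near $(\bar c,\bar b)$. By [9, Thm. 16], this holds exactly when the Slater condition is satisfied and $\bar c$ is not a conical combination of fewer than $n$ active vectors $a_t$ (the Nürnberger condition). Under that assumption, Cánovas, Gómez-Senent and Parra [7] studied the equality

$$\operatorname{lip}_{\mathbb R^n}\mathcal F^*=\sup_{D\in\mathcal T_{\bar b}(\bar x)}\|A_D^{-1}\|. \tag{2}$$

Here $\mathcal T_{\bar b}(\bar x)$ consists of the sets $D$ of $n$ active indices with $\bar c\in\operatorname{cone}\{a_t,\ t\in D\}$. The matrix $A_D$ has rows $a_t'$, $t\in D$, and $\mathbb R^D$ carries the maximum norm. They proved the inequality "$\ge$", and they proved equality for finite $T$. Their main theorem [7, Thm. 2] gives equality for general $T$ under a further algebraic hypothesis (H), which is automatic for $n\le3$. They asked whether (H) can be removed.

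Later work on canonical perturbations includes lower and upper bounds for convex semi-infinite programs, with an exact value for finitely many constraints [8], and an exact modulus for finite convex quadratic programs [6]. In these results the solution is unique. Multiple solutions are allowed in the study of calmness, where one of the two parameters in (1) stays at its nominal value (see [10] and its references).

With a fixed cost and finite $T$, the optimal set is globally Lipschitz on its domain [13, 15]. The closest antecedent in this direction is the paper of Camacho, Cánovas, Gfrerer and Parra [3], which determines the best global constant for finite $T$. For infinite $T$ and $\bar c=0$, the mapping $\mathcal F^*(\bar c,\cdot)$ is $\mathcal F$. Its modulus under the Slater condition is given in [5], and its global Hoffman constant in [4]. None of these results decides when a set-valued optimal set of a semi-infinite program with $\bar c\ne0$ has the Aubin property.

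We remove both hypotheses of [7, Thm. 2], namely (H) and strong Lipschitz stability. For arbitrary $\bar x$ and $\mathcal C$, Theorem 2 establishes the following.

- The Aubin property relative to $\Omega$ is equivalent to four conditions on the nominal data and $\mathcal C$. The central one is *flatness*: near the support of any Karush–Kuhn–Tucker (KKT) multiplier, the vectors $a_t$ stay in the span of the vectors in that support.
- When these conditions hold, the modulus is given by a formula involving only $\bar c$ and the active $a_t$. When they do not, inner semicontinuity fails at points of the graph arbitrarily close to the nominal one.

Several ingredients have precedents. Multipliers with linearly independent support appear in Li's Lipschitz constants [13]. Passing from local to global estimates along a segment is done in [14] and [3]. Flatness resembles the constant positive linear dependence condition [16], with the index in place of the decision variable. It also resembles the neighborhood conditions that govern lower semicontinuity of metric projections in spaces of continuous functions [1, 2]. In that setting lower semicontinuity has been linked to Lipschitz-type behavior as well [12]. For canonical perturbations, an equivalence between continuity and Lipschitz stability is part of [9, Thm. 16].

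Section 2 introduces the constant $\Gamma$ that will give the modulus, and Section 3 determines when it is finite on the almost active indices. Section 4 proves the lower bound. Section 5 contains the main theorem, its consequences and examples. Section 6 treats Hölder perturbations of Lipschitz data, and Section 7 concludes.

## 2 Preliminaries

We write $B(x,\delta)$ for the closed ball and $a'x$ for the function $t\mapsto a_t'x$. Minima and maxima of functions are pointwise. Set

$$\alpha:=\max_{t\in T}\|a_t\|_*,\qquad s:=a'\bar x-\bar b\ge0,\qquad T^\varepsilon:=\{t\in T\mid s_t\le\varepsilon\}\quad(\varepsilon\ge0).$$

Thus $T^0$ is the nominal active set. With $T_b(y):=\{t\mid a_t'y=b_t\}$, we have

$$t\in T_b(y)\ \Longrightarrow\ s_t\le\alpha\|y-\bar x\|+\|b-\bar b\|_\infty. \tag{3}$$

The *Slater condition* holds at $b$ if some $x$ satisfies $a_t'x>b_t$ for all $t\in T$.

For $E\subset T$ let $L_E:=\operatorname{span}\{a_t,\ t\in E\}$, with $L_\emptyset=\{0\}$. A finite set $E$ is a *support* if $\bar c=\sum_{t\in E}\lambda_ta_t$ for some coefficients $\lambda_t>0$. A support $D$ is *basic* if $(a_t)_{t\in D}$ is linearly independent, and then $\lambda^D$ denotes its unique coefficient vector. The empty set is a support exactly when $\bar c=0$. By Carathéodory's theorem, every support contains a basic one. The basic supports in $T^0$ are the minimal KKT sets of [3].

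A point $x\in\mathcal F(b)$ is a *KKT point for $b$* if $T_b(x)$ contains a support.

**Lemma 1** *Let $x\in\mathcal F(b)$.*

(a) *If $E\subset T_b(x)$ is finite and $c=\sum_{t\in E}\lambda_ta_t$ with all $\lambda_t>0$, then $\mathcal F^*(c,b)=\{z\in\mathcal F(b)\mid E\subset T_b(z)\}$.*

(b) *If $x\in\mathcal F^*(\bar c,b)$, and either $T$ is finite or the Slater condition holds at $b$, then $x$ is a KKT point for $b$.*

Part (a) follows from $c'z-c'x=\sum_{t\in E}\lambda_t(a_t'z-b_t)$. Part (b) is the classical KKT theorem (see [11] or [7, Lemma 1]).

We shall also use Carathéodory's theorem in $\mathbb R^n/L_D$, in the following form. If $(a_t)_{t\in D}$ is linearly independent and $v\in L_D+\operatorname{cone}\{a_t,\ t\in I\}$, then

$$v=\sum_{t\in S}\mu_ta_t,\quad D\subset S\subset D\cup I,\quad (a_t)_{t\in S}\text{ linearly independent},\quad \mu_t\ge0\ \ (t\in S\setminus D). \tag{4}$$

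**Definition 1** Let $I\subset T$. A triple $(D,S,\mu)$ is *admissible in $I$* if

- $D\subset S\subset I$, the set $D$ is a basic support, and $(a_t)_{t\in S}$ is linearly independent;
- $\mu\in\mathbb R^S$, $\ \mu_t\ge0$ for $t\in S\setminus D$, and $\big\|\sum_{t\in S}\mu_ta_t\big\|_*\le1$.

We write $\langle\mu,d\rangle:=\sum_{t\in S}\mu_td_t$ and define, with $\sup\emptyset:=0$,

$$\Gamma(I):=\sup\{\|\mu\|_1\mid (D,S,\mu)\text{ admissible in }I\}.$$

For finite sets $D\subset I$ and $d\in\mathbb R^I$, consider the polyhedron

$$P(D,I,d):=\{u\in\mathbb R^n\mid a_t'u=d_t\ (t\in D),\ \ a_t'u\ge d_t\ (t\in I\setminus D)\}.$$

If $(D,S,\mu)$ is admissible, then

$$\|z\|\ge\sum_{t\in S}\mu_ta_t'z\ge\langle\mu,d\rangle\qquad\text{for all }z\in P(D,S,d). \tag{5}$$

**Lemma 2** *Let $I$ be finite, let $D\subset I$ be a basic support, and let $u$ be a point of least norm in $P(D,I,d)\neq\emptyset$. Then there is an admissible triple $(D,S,\mu)$ in $I$ with $a_t'u=d_t$ for all $t\in S$ and $\|u\|=\langle\mu,d\rangle$.*

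*Proof* By optimality there is $v$ with $\|v\|_*\le1$, $v'u=\|u\|$, and $v'(z-u)\ge0$ for all $z\in P(D,I,d)$. By Farkas' lemma, $v\in L_D+\operatorname{cone}\{a_t\mid t\in I,\ a_t'u=d_t\}$. Represent $v$ as in (4) and multiply by $u$. □

Lemma 2, together with (5) applied to the signs of $\mu$, gives a second expression:

$$\Gamma(I)=\sup_{(D,S)}\ \max_{d\in\{-1,1\}^S}\operatorname{dist}\big(0,P(D,S,d)\big). \tag{6}$$

Here $(D,S)$ runs over the pairs allowed in Definition 1. For $|D|=n$ the inner maximum equals $\|A_D^{-1}\|$.

## 3 First Results on the Constant $\Gamma$

The characterization uses the following conditions.

**(K)** $T^0$ contains a support.

**(B)** There are $\varepsilon>0$ and $M\ge0$ such that $\|\lambda^D\|_1\le M$ for every basic support $D\subset T^\varepsilon$.

**(F)** Every support $E\subset T^0$ is *flat*: $a_t\in L_E$ for all $t$ in some neighborhood of $E$.

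**(L)** There is a neighborhood $W$ of $\bar c$ such that $\mathcal C\cap W\subset L_D$ for every basic support $D\subset T^0$.

The next lemma shows that, under (B) and (F), almost active indices contribute nothing new in the limit.

**Lemma 3** *Assume (B) and (F). Let $(D_r,S_r,\mu^r)$ be admissible in $T^{\varepsilon_r}$, with $\varepsilon_r\to0$. Along a subsequence we can write $D_r=\{t_1^r,\dots,t_p^r\}$, $S_r=\{t_1^r,\dots,t_q^r\}$ and $\mu^r\in\mathbb R^q$, so that $t_i^r\to t_i\in T^0$, $\mu^r\to\mu\in\mathbb R^q$, and the following hold.*

(a) *The vectors $a_{t_1},\dots,a_{t_p}$ are linearly independent, $D:=\{t_1,\dots,t_p\}$ is a basic support, and $L_{D_r}=L_D$ for all $r$.*

(b) *The vector $\mu$ is a convex combination of vectors $\nu\in\mathbb R^q$ with this property: the $a_{t_i}$ with $i\le p$ or $\nu_i\ne0$ are linearly independent and, if $S$ is the set of these $t_i$, then $(D,S,\nu)$ is admissible in $T^0$.*

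*Proof* Since $|S_r|\le n$, we may assume that $p$ and $q$ do not depend on $r$. By compactness and (B), we may also assume that $t_i^r\to t_i\in T^0$ and $\lambda^{D_r}\to\lambda\in\mathbb R_+^p$. The limits $t_i$ need not be distinct. We begin with an observation.

$(*)$ *If $J\subset\{1,\dots,q\}$ and $\bar c$ is a combination of $(a_{t_i})_{i\in J}$ with positive coefficients, then this family is linearly independent. For large $r$ it has the same span as $(a_{t_i^r})_{i\in J}$.*

Indeed, $E:=\{t_i,\ i\in J\}$ is a support. By (F), for large $r$ the $|J|$ independent vectors $a_{t_i^r}$, $i\in J$, lie in $L_E$. This space is spanned by the $|J|$ vectors $a_{t_i}$, $i\in J$, which proves $(*)$.

(a) Apply $(*)$ to $J:=\{i\le p\mid\lambda_i>0\}$. For large $r$ we obtain $\bar c\in\operatorname{span}\{a_{t_i^r},\ i\in J\}$. The representation of $\bar c$ by the vectors indexed by $D_r$ is unique and has no zero coefficient. Hence $J=\{1,\dots,p\}$, and (a) follows after discarding finitely many $r$.

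(b) We claim that

$$\sum_{i=1}^q\nu_ia_{t_i}=0,\quad \nu_i\ge0\ \ (i>p)\qquad\Longrightarrow\qquad\nu=0. \tag{7}$$

For such a $\nu$ and small $\tau>0$,

$$\bar c=\sum_{i\le p}(\lambda_i+\tau\nu_i)a_{t_i}+\sum_{i>p,\ \nu_i>0}\tau\nu_ia_{t_i}$$

has positive coefficients. By $(*)$ the vectors in this sum are independent, so $\nu=0$.

If $\|\mu^r\|_1\to\infty$ along a subsequence, a cluster point of $\mu^r/\|\mu^r\|_1$ would violate (7). So we may assume that $\mu^r\to\mu$. The vector $v:=\sum_i\mu_ia_{t_i}$ satisfies $\|v\|_*\le1$. By (7), the polyhedron

$$\Big\{\nu\in\mathbb R^q\ \Big|\ \sum_i\nu_ia_{t_i}=v,\ \ \nu_i\ge0\ (i>p)\Big\}$$

is bounded. Hence $\mu$ is a convex combination of its vertices. At a vertex $\nu$, the vectors $a_{t_i}$ with $i\le p$ or $\nu_i>0$ are independent, since otherwise $\nu$ could be moved in both directions along a linear relation among them. □

**Proposition 1** *Conditions (B) and (F) hold together if and only if $\Gamma(T^\varepsilon)<\infty$ for some $\varepsilon>0$. In that case*

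$$\lim_{\varepsilon\downarrow0}\Gamma(T^\varepsilon)=\Gamma(T^0).$$

*If (K) also holds, the supremum defining $\Gamma(T^0)$ is attained.*

*Proof* Assume (B) and (F), and let $\Gamma^+\in[\Gamma(T^0),+\infty]$ be the monotone limit on the left. If some $T^\varepsilon$ with $\varepsilon>0$ contains no support, then $\Gamma^+=0$ and (K) fails, so there is nothing to prove. Otherwise choose admissible triples in $T^{1/r}$ with $\|\mu^r\|_1\to\Gamma^+$. By Lemma 3, $\Gamma^+=\|\mu\|_1<\infty$, and some admissible triple $(D,S,\nu)$ in $T^0$ has $\|\nu\|_1\ge\Gamma^+$. This proves finiteness, the limit and attainment.

Conversely, let $\Gamma(T^\varepsilon)<\infty$ with $\varepsilon>0$. If $\bar c\neq0$ and $D\subset T^\varepsilon$ is a basic support, then $(D,D,\lambda^D/\|\bar c\|_*)$ is admissible. So (B) holds with $M=\|\bar c\|_*\Gamma(T^\varepsilon)$. For $\bar c=0$, condition (B) is trivial.

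Suppose that (F) fails. Then there are a support $E\subset T^0$, an index $t_0\in E$, and indices $t^r\to t_0$ with $a_{t^r}\notin L_E$. Choose a basic support $D\subset E$. Since $\bar c\in L_D$ and $\bar c=\sum_{t\in E}\lambda_ta_t$ with $\lambda_{t_0}>0$, we have

$$-a_{t_0}\in L_D+\operatorname{cone}\{a_t,\ t\in E\}.$$

Write $-a_{t_0}=\sum_{t\in S}\mu_ta_t$ as in (4), with $S\subset E$. The vectors indexed by $S\cup\{t^r\}$ are independent. Extend $\mu$ by $\mu_{t^r}:=1$ and divide by $\|a_{t^r}-a_{t_0}\|_*$. For large $r$ this gives an admissible triple in $T^\varepsilon$. Hence $\Gamma(T^\varepsilon)\ge\|a_{t^r}-a_{t_0}\|_*^{-1}\to\infty$, a contradiction. □

## 4 A Lower Bound on the Lipschitz Modulus

The following estimate extends [7, Thm. 1]. It needs none of the conditions of Section 3.

**Theorem 1** *One has $\operatorname{lip}_{\mathcal C}\mathcal F^*\ge\Gamma(T^0)$.*

*Proof* Let $(D,S,\mu)$ be admissible in $T^0$, and let $d\in C(T,\mathbb R)$ satisfy $\|d\|_\infty\le1$. By linear independence there is $u$ with $a_t'u=d_t$ for all $t\in S$. For $\tau>0$ define

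$$\tilde b^\tau:=\bar b+\min\{\tau d,\ s+\tau a'u\},\qquad b^\tau:=\tilde b^\tau-\tau d. \tag{8}$$

Since $s\ge0$, both functions converge uniformly to $\bar b$ as $\tau\downarrow0$.

We have $b^\tau\le\bar b$ and $\tilde b^\tau\le a'(\bar x+\tau u)$, with equality on $S$ in both cases. By Lemma 1(a),

$$\bar x\in\mathcal F^*(\bar c,b^\tau),\qquad \bar x+\tau u\in\mathcal F^*(\bar c,\tilde b^\tau).$$

The same lemma shows that every $z\in\mathcal F^*(\bar c,\tilde b^\tau)$ satisfies $(z-\bar x)/\tau\in P(D,S,d)$. Therefore (5) yields

$$\operatorname{dist}\big(\bar x,\mathcal F^*(\bar c,\tilde b^\tau)\big)\ge\tau\langle\mu,d\rangle,\qquad \tilde b^\tau-b^\tau=\tau d. \tag{9}$$

Thus $\operatorname{lip}_{\mathcal C}\mathcal F^*\ge\langle\mu,d\rangle$. By Tietze's theorem, $d$ can be chosen with $\langle\mu,d\rangle=\|\mu\|_1$. □

## 5 The Exact Modulus

For the upper bound we follow the solutions of finite subproblems along a segment of right-hand sides. The estimate obtained does not depend on the subproblem, so it passes to the full problem.

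**Proposition 2** *Suppose that (B) holds with constants $\varepsilon$ and $M$. Let $b,\tilde b\in\operatorname{dom}\mathcal F$, and let $x$ be a KKT point for $b$. Let $\delta\ge0$ satisfy $\langle\mu,\tilde b-b\rangle\le\delta$ for every admissible triple $(D,S,\mu)$ in $T^\varepsilon$, and assume that*

$$\alpha\big(\|x-\bar x\|+\delta\big)+\max\{\|b-\bar b\|_\infty,\|\tilde b-\bar b\|_\infty\}\le\varepsilon. \tag{10}$$

*Then there is a KKT point $\tilde x$ for $\tilde b$ with $\|\tilde x-x\|\le\delta$.*

*Proof* Put $d:=\tilde b-b$ and $b^\tau:=b+\tau d$. By (3) and (10),

$$T_{b^\tau}(y)\subset T^\varepsilon\qquad\text{for all }y\in B(x,\delta),\ \tau\in[0,1]. \tag{11}$$

*Step 1: finite subproblems.* Fix a finite set $J\subset T$ containing a support that is active at $x$ for $b$. Let $\Theta$ be the set of $\tau\in[0,1]$ for which some $y\in B(x,\tau\delta)$ satisfies $a_t'y\ge b_t^\tau$ for all $t\in J$, with equality on a support contained in $J$. Then $0\in\Theta$. The set $\Theta$ is closed, because $J$ has finitely many subsets and $B(x,\delta)$ is compact.

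Suppose that $\tau:=\max\Theta<1$. Take a corresponding $y$ and put $I:=J\cap T_{b^\tau}(y)$. By (11), $I\subset T^\varepsilon$. Consider the finite program

$$\operatorname{Inf}\ \bar c'u\quad\text{s.t.}\quad a_t'u\ge d_t,\ \ t\in I.$$

For any $z\in\mathcal F(\tilde b)$, the point $(z-y)/(1-\tau)$ is feasible for it. The program is bounded below because $I$ contains a support. So it has a solution, and Lemma 1(b), applied to this program, gives a basic support $D\subset I$ with $P(D,I,d)\ne\emptyset$.

By Lemma 2 there is $u\in P(D,I,d)$ with $\|u\|\le\delta$. For small $h>0$, the point $y+hu$ satisfies the constraints indexed by $J$ for $b^{\tau+h}$, with equality on $D$. It also lies in $B(x,(\tau+h)\delta)$. This contradicts the maximality of $\tau$.

Hence $1\in\Theta$. We obtain $z_J\in B(x,\delta)$ satisfying the constraints indexed by $J$ for $\tilde b$, with equality on a basic support $D_J$. By (11), $D_J\subset T^\varepsilon$.

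*Step 2: the full problem.* The set

$$K:=M\operatorname{conv}\big(\{0\}\cup\{(a_t,\tilde b_t)\mid t\in T\}\big)\subset\mathbb R^{n+1}$$

is compact. By (B) it contains

$$(\bar c,\bar c'z_J)=\sum_{t\in D_J}\lambda_t^{D_J}(a_t,\tilde b_t).$$

Let $\beta^*:=\max\{\beta\mid(\bar c,\beta)\in K\}$. By Step 1, the compact sets

$$\{z\in B(x,\delta)\mid \bar c'z\le\beta^*,\ \ a_t'z\ge\tilde b_t\ (t\in J)\},\qquad J\subset T\text{ finite},$$

have the finite intersection property. So there is $\tilde x\in B(x,\delta)\cap\mathcal F(\tilde b)$ with $\bar c'\tilde x\le\beta^*$.

Write $(\bar c,\beta^*)=\sum_{t\in E}\lambda_t(a_t,\tilde b_t)$, with $E$ finite and all $\lambda_t>0$. Then

$$\sum_{t\in E}\lambda_t(a_t'\tilde x-\tilde b_t)=\bar c'\tilde x-\beta^*\le0.$$

Every term is nonnegative, so the support $E$ is active at $\tilde x$. □

Let $(c,b)\in\Omega$ and $x\in\mathcal F^*(c,b)$. The mapping $\mathcal F^*$ is *inner semicontinuous relative to $\Omega$* at $((c,b),x)$ if $\operatorname{dist}(x,\mathcal F^*(c^r,b^r))\to0$ whenever $(c^r,b^r)\to(c,b)$ within $\Omega$.

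**Theorem 2** *Let $\bar x\in\mathcal F^*(\bar c,\bar b)$ and $\bar c\in\mathcal C\subset\mathbb R^n$. The following statements are equivalent:*

(a) *$\mathcal F^*$ has the Aubin property relative to $\Omega$ at $((\bar c,\bar b),\bar x)$;*

(b) *$\mathcal F^*$ is inner semicontinuous relative to $\Omega$ at every point $((c,b),x)$ of its graph that has $c\in\mathcal C$ and lies in some fixed neighborhood of $((\bar c,\bar b),\bar x)$;*

(c) *conditions (K), (B), (F) and (L) hold.*

*In that case*

$$\operatorname{lip}_{\mathcal C}\mathcal F^*=\Gamma(T^0)=\max\big\{\|\mu\|_1\ \big|\ (D,S,\mu)\text{ admissible in }T^0\big\}. \tag{12}$$

*Proof* The implication (a)⇒(b) is immediate from (1), with $U$ and $V$ open. The rest of the proof has four steps.

*Step 1: (c) implies (a) and (12).* We first show that, for all sufficiently small $\varepsilon>0$ and some neighborhood $W_0$ of $\bar c$,

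$$\text{every }c\in\mathcal C\cap W_0\text{ is a positive combination of }(a_t)_{t\in D},\text{ for each basic support }D\subset T^\varepsilon. \tag{13}$$

Otherwise there are $c^r\to\bar c$ in $\mathcal C$ and basic supports $D_r\subset T^{1/r}$ violating (13). Apply Lemma 3(a) to the triples $(D_r,D_r,0)$. By (L), $c^r\in L_D=L_{D_r}$ for large $r$ in the resulting subsequence. The limit vectors $a_{t_1},\dots,a_{t_p}$ are independent. Hence the coordinates of $c^r$ in the basis $(a_{t_i^r})_{i\le p}$ converge to $\lambda^D$, whose entries are positive. This is a contradiction.

Fix $\varepsilon>0$ so small that (13) and (B) hold and $\kappa:=\Gamma(T^\varepsilon)<\infty$; the last requirement can be met by Proposition 1. Choose $\eta>0$ with $\alpha(\eta+2\kappa\eta)+\eta\le\varepsilon$.

Let $b\in\operatorname{dom}\mathcal F$ satisfy $\|b-\bar b\|_\infty\le\eta$. By (K), $\bar x$ is a KKT point for $\bar b$. Proposition 2, applied from $\bar b$ to $b$, gives a KKT point for $b$ in $B(\bar x,\kappa\eta)$. By (3), some basic support $D\subset T^\varepsilon$ is active at that point. Now (13) and Lemma 1(a) give

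$$\mathcal F^*(c,b)=\mathcal F^*(\bar c,b)=\{z\in\mathcal F(b)\mid D\subset T_b(z)\}\qquad(c\in\mathcal C\cap W_0).$$

In particular, every point of this set is a KKT point for $b$.

Next take $x\in\mathcal F^*(\bar c,b)\cap B(\bar x,\eta)$ and $\tilde b\in\operatorname{dom}\mathcal F$ with $\|\tilde b-\bar b\|_\infty\le\eta$. Proposition 2 applies with $\delta=\kappa\|\tilde b-b\|_\infty\le2\kappa\eta$. It gives

$$\operatorname{dist}\big(x,\mathcal F^*(\bar c,\tilde b)\big)\le\kappa\|\tilde b-b\|_\infty.$$

Since the optimal sets for $b$ and $\tilde b$ do not depend on $c\in\mathcal C\cap W_0$, inequality (1) holds with constant $\Gamma(T^\varepsilon)$. Letting $\varepsilon\downarrow0$ and using Proposition 1 and Theorem 1, we obtain (12).

*Step 2: (b) implies (B) and (F).* Suppose not. By Proposition 1, $\Gamma(T^{1/r})=\infty$ for all $r$. By (6) and Lemma 2, there are admissible triples $(D_r,S_r,\mu^r)$ in $T^{1/r}$, sign vectors $d^r\in\{-1,1\}^{S_r}$ and points $u^r$ with

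$$a_t'u^r=d_t^r\ \ (t\in S_r),\qquad \langle\mu^r,d^r\rangle=\|u^r\|\to\infty.$$

Put $w^r:=u^r/\|u^r\|$ and assume, passing to a subsequence, that $w^r\to w$. Then

$$\max_{t\in S_r}\big(s_t+|a_t'w^r|+|a_t'w|\big)\to0. \tag{14}$$

For $\eta>0$ define

$$b^0:=\bar b+\min\{0,\ s+\eta a'w\}. \tag{15}$$

Both $\bar x$ and $\bar x+\eta w$ belong to $\mathcal F(b^0)$, and $b^0\to\bar b$ as $\eta\downarrow0$. By inner semicontinuity at the nominal point, we can fix $\eta$ and $x^0\in\mathcal F^*(\bar c,b^0)$ so that both $((\bar c,b^0),x^0)$ and $((\bar c,b^0),\bar x)$ lie in the neighborhood in (b).

Let $y^r:=\bar x+\eta w^r$, and consider the slack functions

$$\hat e:=a'\bar x-b^0=\max\{s,-\eta a'w\},\qquad e^r:=a'y^r-b^0=\hat e+\eta a'w^r.$$

We have $\hat e\ge0$ and $e^r\ge-\alpha\eta\|w^r-w\|$ on $T$. By (14), there are positive numbers $\delta_r\to0$ such that $e^r\ge-\delta_r$ on $T$, and $\hat e\le\delta_r$ and $e^r\le\delta_r$ on $S_r$. Define

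$$\hat b^r:=b^0+\min\{\hat e,\delta_r\},\qquad b^r:=b^0+\min\{e^r,\delta_r\}. \tag{16}$$

Both sequences converge uniformly to $b^0$. Moreover, $\hat b^r\le a'\bar x$ and $b^r\le a'y^r$, with equality on $S_r$. Hence

$$\bar x\in\mathcal F^*(\bar c,\hat b^r),\qquad y^r\in\mathcal F^*(\bar c,b^r).$$

Inner semicontinuity at $((\bar c,b^0),x^0)$ gives points of $\mathcal F^*(\bar c,\hat b^r)$ converging to $x^0$. All of them have cost $\bar c'\bar x$. Thus $\bar c'x^0=\bar c'\bar x$, and so $\bar x\in\mathcal F^*(\bar c,b^0)$.

On the other hand, by Lemma 1(a), every $z\in\mathcal F^*(\bar c,b^r)$ satisfies

$$z-\bar x\in P\big(D_r,S_r,\eta d^r/\|u^r\|\big).$$

By (5), $\|z-\bar x\|\ge\eta$. This contradicts inner semicontinuity at $((\bar c,b^0),\bar x)$.

*Step 3: (b) implies (K).* The Slater condition holds at $\bar b-1/r$. By (b), for large $r$ there are $x^r\in\mathcal F^*(\bar c,\bar b-1/r)$ with $x^r\to\bar x$. Lemma 1(b) and (3) give basic supports $D_r\subset T^{\varepsilon_r}$ with $\varepsilon_r\to0$. By Step 2 we may apply Lemma 3(a) to the triples $(D_r,D_r,0)$, which gives a basic support in $T^0$.

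*Step 4: (b) implies (L).* The intersection of the subspaces $L_D$, over all basic supports $D\subset T^0$, equals the intersection of finitely many of them. So if (L) fails, there are one basic support $D\subset T^0$ and costs $c^r\in\mathcal C\setminus L_D$ with $c^r\to\bar c$.

By (F), there is $\rho_0>0$ such that $a_t\in L_D$ whenever $\rho(t,D)<\rho_0$. Define

$$b:=\bar b-\eta\min\{1,\ \rho(\cdot,D)/\rho_0\}, \tag{17}$$

with $\rho(\cdot,\emptyset)=+\infty$. Then $\bar x\in\mathcal F^*(\bar c,b)$. For small $\eta>0$, the point $((\bar c,b),\bar x)$ lies in the neighborhood in (b).

Let $z\in\mathcal F(b)$ satisfy $\alpha\|z-\bar x\|<\eta$, and choose $u\in L_D^\perp$ with $(c^r)'u<0$. Moving from $z$ along $u$ does not affect the constraints with $\rho(t,D)<\rho_0$. All other constraints have slack at least $\eta-\alpha\|z-\bar x\|>0$ at $z$. So $u$ is a feasible descent direction, and $z\notin\mathcal F^*(c^r,b)$.

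Thus all the sets $\mathcal F^*(c^r,b)$ miss a fixed neighborhood of $\bar x$. This contradicts (b). □

In particular, no rate lies between continuity and Lipschitz continuity here. If (1) holds with its right-hand side replaced by $\omega(\|(\tilde c,\tilde b)-(c,b)\|)$, where $\omega(\tau)\to0$ as $\tau\downarrow0$, then (b) holds, and hence so does (a).

The first consequence answers the question raised in [7].

**Corollary 1** *If $\mathcal F^*$ is strongly Lipschitz stable at $(\bar c,\bar b)$, then (2) holds in every dimension, without (H), and the supremum is attained.*

*Proof* Statement (a) holds with $\mathcal C=\mathbb R^n$. By (L), every basic support in $T^0$ has $n$ elements. These supports are therefore exactly the members of $\mathcal T_{\bar b}(\bar x)$, and every admissible triple in $T^0$ has $S=D$. Apply (12) and (6). □

Under the Slater condition and with a fixed cost, only flatness remains to be checked.

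**Corollary 2** *Assume the Slater condition at $\bar b$. Then $\mathcal F^*(\bar c,\cdot)$ has the ordinary Aubin property at $(\bar b,\bar x)$ if and only if every basic support in $T^0$ is flat. In that case its modulus is $\Gamma(T^0)$. The property holds either at all points of $\mathcal F^*(\bar c,\bar b)$ or at none.*

*Proof* Take $\mathcal C=\{\bar c\}$. Condition (L) is trivial, and (K) is Lemma 1(b). Choose $\hat x$ and $\sigma>0$ with $a'\hat x\ge\bar b+2\sigma$. Then $a_t'(\hat x-\bar x)\ge\sigma$ on $T^\sigma$. So every nonnegative representation $\bar c=\sum\lambda_ta_t$ with indices in $T^\sigma$ satisfies

$$\sum\lambda_t\le\bar c'(\hat x-\bar x)/\sigma.$$

This proves (B).

For a support $E\subset T^0$, the same bound shows that $\{\lambda\in\mathbb R_+^E\mid\sum\lambda_ta_t=\bar c\}$ is a polytope. It contains a positive vector, so each $t\in E$ has $\lambda_t>0$ at some vertex. Thus $E$ is a union of basic supports, and their flatness implies that of $E$.

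Finally, Lemma 1(a) shows that the active supports are the same at all optimal solutions. □

Flatness is automatic for a support that spans $\mathbb R^n$, for the empty support, and for a support made of isolated indices. So Corollary 2 contains three known situations: the Nürnberger condition, the feasible set mapping, and finite programs.

When $T$ is finite and $\mathcal C=\{\bar c\}$, statement (c) holds even without the Slater condition. In that case $T^\varepsilon=T^0$ for small $\varepsilon$, so Step 1 shows that $\Gamma(T^0)$ is itself a constant in (1). This is a local counterpart of the global result of [3].

For analytic data with a nonzero cost, fixing the cost brings no additional stability.

**Corollary 3** *Let $T$ be the closure of a bounded open subset of $\mathbb R^m$. Let $a$ be real-analytic on a connected open set containing $T$, with $L_T=\mathbb R^n$. Assume that $\bar c\ne0$ and that the Slater condition holds at $\bar b$. Then $\mathcal F^*(\bar c,\cdot)$ has the Aubin property at $(\bar b,\bar x)$ if and only if $\mathcal F^*$ is strongly Lipschitz stable at $(\bar c,\bar b)$.*

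*Proof* Assume the Aubin property, and let $D\subset T^0$ be a basic support. It is nonempty and flat, so $a_t\in L_D$ on a nonempty open subset of $\mathbb R^m$. By analyticity, $L_D=L_T=\mathbb R^n$. This is the Nürnberger condition, and [9, Thm. 16] applies. The converse is clear. □

In the following examples $\bar b=0$, $\bar x=0$, and the norm is Euclidean.

**Example 1** (*An unbounded optimal set*) Let $T=[-2,-1]\cup\{0\}\cup[1,2]$ and

$$a_t=(t,1,0)'\ \ (t\ne0),\qquad a_0=(0,1,1)',\qquad \bar c=(0,1,0)'.$$

The optimal set is the ray $\{(0,0,x_3)'\mid x_3\ge0\}$, so (2) does not apply. The Slater condition holds. The basic supports are the pairs $D=\{t_-,t_+\}$ with $t_-<0<t_+$. They span $\mathbb R^2\times\{0\}$ and are flat. Hence (c) holds for $\mathcal C=\mathbb R^2\times\{0\}$.

To evaluate (6), let $u$ be the least-norm point of $P(D,S,d)$. The affine function $t\mapsto tu_1+u_2$ is bounded by $1$ in absolute value on $[t_-,t_+]\supset[-1,1]$. So $|u_1|+|u_2|\le1$. Moreover, $u_3=\max\{0,d_0-u_2\}\le2$ if $0\in S$, and $u_3=0$ otherwise. The choice $d_{t_\pm}=-1$, $d_0=1$ gives $u=(0,-1,2)'$. Therefore

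$$\operatorname{lip}_{\mathcal C}\mathcal F^*=\sqrt5.$$

The pairs with $S=D$ give only the value $1$. Active constraints that belong to no support can thus increase the modulus.

**Example 2** (*Each of (F), (B) and (K) can fail alone*) Take $\mathcal C=\{\bar c\}$.

(i) Let $T=[-1,1]$, $a_t=(t,1)'$ and $\bar c=(0,1)'$. The Slater condition holds and the solution is unique, but the support $\{0\}$ is not flat. The discontinuity can be seen directly. For $\eta>0$ and $b_t=-\eta|t|$, the optimal set is $[-\eta,\eta]\times\{0\}$. For $b_t^r=-\eta\max\{0,|t|-1/r\}$, it is $\{0\}$.

(ii) Let $T=[0,1]$, $a_t=t$ and $\bar c=1$. Then (K) and (F) hold, but $\lambda^{\{t\}}=1/t$ is unbounded.

(iii) Let $T=[0,1]$, $a_t=(t,t^2)'$ and $\bar c=(1,0)'$. Every feasible point has $x_1\ge0$, so $\bar x$ is optimal. There are no supports, so only (K) fails.

**Example 3** (*Stability without the Slater condition*) Let $T=[0,1]\cup\{2\}$, $a_t=-t$ for $t\in[0,1]$, $a_2=1$ and $\bar c=1$. Every support contains the index $2$, and $\{2\}$ is the only basic support. So (c) holds with $\mathcal C=\mathbb R$, and the modulus is $1$.

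The feasible set mapping itself fails the Aubin property relative to its domain. Indeed, for the zero cost, $\{0\}$ is a support that is not flat.

## 6 Perturbations in Hölder Norms

The discontinuities constructed in Section 5 do not require rough perturbations. For $0<\theta\le1$, let $C^{0,\theta}(T)$ be the space of functions with finite norm

$$|d|_\theta:=\max\Big\{\|d\|_\infty,\ \sup_{t\ne\tilde t}\frac{|d_t-d_{\tilde t}|}{\rho(t,\tilde t)^\theta}\Big\}.$$

For finite $S\subset T$ and $\mu\in\mathbb R^S$, consider the Kantorovich–Rubinstein norm

$$|\mu|_\theta^*:=\sup\{\langle\mu,d\rangle\mid|d|_\theta\le1\}\le\|\mu\|_1.$$

By McShane's extension theorem and truncation, it is the value of a finite linear program in the variables $(d_t)_{t\in S}$. Let $\Gamma_\theta(I)$ be the supremum of $|\mu|_\theta^*$ over the admissible triples in $I$.

**Theorem 3** *Let $a$ and $\bar b$ be Lipschitz on $T$, and let $0<\theta<1$. Restrict $b$ to $C^{0,\theta}(T)\cap\operatorname{dom}\mathcal F$, and measure parameters by $\max\{\|c\|,|b|_\theta\}$. Then statements (a), (b) and (c) of Theorem 2 remain equivalent, with (c) unchanged. When they hold, the Lipschitz modulus equals $\Gamma_\theta(T^0)$.*

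*Proof* The $\theta$-Hölder seminorm of a Lipschitz function $f$ is at most $(2\|f\|_\infty)^{1-\theta}\operatorname{Lip}(f)^\theta$. Consequently:

$(**)$ *Functions that tend to zero uniformly and have bounded Lipschitz constants tend to zero in $|\cdot|_\theta$.*

The implication (a)⇒(b) is again immediate.

For (b)⇒(c), Steps 2–4 of the proof of Theorem 2 use only the following perturbations:

- $b^0-\bar b$ in (15), as $\eta\downarrow0$;
- $\hat b^r-b^0$ and $b^r-b^0$ in (16), as $r\to\infty$;
- the constants $-1/r$;
- $b-\bar b$ in (17), as $\eta\downarrow0$.

Each of these families tends to zero uniformly. Each has bounded Lipschitz constants, because $a$, $s$ and $\bar b$ are Lipschitz and finite minima and maxima preserve a common Lipschitz bound. By $(**)$, those three steps remain valid.

Now assume (c). Since $\|\cdot\|_\infty\le|\cdot|_\theta$ and $\Gamma_\theta\le\Gamma$, Step 1 applies to right-hand sides within $|\cdot|_\theta$-distance $\eta$ of $\bar b$. In its last use of Proposition 2 we may take $\delta=\Gamma_\theta(T^\varepsilon)|\tilde b-b|_\theta$. Thus (a) holds, and the modulus is at most $\lim_{\varepsilon\downarrow0}\Gamma_\theta(T^\varepsilon)$.

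Choose admissible triples in $T^{1/r}$ with $|\mu^r|_\theta^*$ tending to this limit, and apply Lemma 3. For $|d|_\theta\le1$,

$$\Big|\sum_i\mu_i^rd_{t_i^r}-\sum_i\mu_id_{t_i}\Big|\le\|\mu^r-\mu\|_1+\sum_i|\mu_i|\,\rho(t_i^r,t_i)^\theta\to0.$$

By Lemma 3(b), $\sum_i\mu_id_{t_i}\le\Gamma_\theta(T^0)$. Hence the limit is at most $\Gamma_\theta(T^0)$.

For the reverse inequality, use (8) with an admissible triple in $T^0$ and $|d|_\theta\le1$. Since $\tau d\le\tau$, we can write

$$\tilde b^\tau-\bar b=\min\{\tau d,g^\tau\},\qquad g^\tau:=\min\{\tau,\ s+\tau a'u\}.$$

By $(**)$, $|g^\tau|_\theta\to0$ as $\tau\downarrow0$. Since $|\min\{f,g\}|_\theta\le\max\{|f|_\theta,|g|_\theta\}$, both $\tilde b^\tau$ and $b^\tau$ tend to $\bar b$ in $C^{0,\theta}(T)$. By (9), the modulus is at least $\langle\mu,d\rangle$. Taking suprema over $d$ and over the triples completes the proof. □

**Example 4** (*Theorem 3 fails for $\theta=1$*) Return to Example 2(i), where (F) fails. The basic supports are $\{0\}$ and the pairs $\{t_-,t_+\}$ with $t_-<0<t_+$. All of them have $\|\lambda^D\|_1=1$.

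Let $(D,S,\mu)$ be admissible in $T$, and let $d$ be Lipschitz. Then $|S|\le2$ and $0\in\operatorname{conv}S$. Let $t\mapsto tu_1+u_2$ interpolate $d$ on $S$, with $u_1=0$ if $|S|=1$. The slope $u_1$ is zero or a difference quotient of $d$, and $u_2$ is a convex combination of values of $d$. Thus

$$\langle\mu,d\rangle\le\|u\|\le\sqrt2\,|d|_1.$$

The Slater condition holds at every $b$, so all optimal solutions are KKT points. Proposition 2, with $\varepsilon$ large, gives

$$\operatorname{dist}\big(x,\mathcal F^*(\bar c,\tilde b)\big)\le\sqrt2\,|\tilde b-b|_1$$

for all Lipschitz $b,\tilde b$ and all $x\in\mathcal F^*(\bar c,b)$. So this problem has the Aubin property for $\theta=1$, whereas by Theorem 3 it has it for no $\theta\in(0,1)$.

## 7 Conclusions and Open Problem

For a compact metric index set and continuous coefficients, the results are as follows.

- At any optimal solution, and for any set $\mathcal C$ of permitted costs, the modulus relative to $\mathcal C\times\operatorname{dom}\mathcal F$ is

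$$\operatorname{lip}_{\mathcal C}\mathcal F^*=\begin{cases}\Gamma(T^0)&\text{if (K), (B), (F) and (L) hold},\\ +\infty&\text{otherwise}.\end{cases}$$

- In the second case, inner semicontinuity fails at points of the graph arbitrarily close to the nominal one.
- Under strong Lipschitz stability the formula becomes (2), with no need for (H).
- For Lipschitz data, the same four conditions govern perturbations in every Hölder norm of exponent $0<\theta<1$, and the modulus is then $\Gamma_\theta(T^0)$.

Example 4 shows that flatness ceases to be necessary in the Lipschitz norm. A characterization of the Aubin property for that norm, or for stronger ones, is not obtained here and is left open.
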